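\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dJ}{\Delta^{\mathrm J}}
\newcommand{\dF}{\Delta^{\mathrm F}}
\DeclareMathOperator{\Poi}{Poi}

\title{When does a common jump process suffice?\\ Stability and critical exponents for distributions of Sibuya form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
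\maketitle

\begin{abstract}
In the default model of Hofert and Vrins, one jump process with independent increments is added to the integrated intensities of all entities. The joint survival function then has Sibuya's product form, but not every distribution of this form comes from the model. We measure the gap in total variation, for continuous and positive survival functions. For exchangeable distributions of Sibuya form we prove a stability theorem: if some conditionally i.i.d.\ law is within $\eps$ in dimension $d$, then a common jump model is within $40(\eps\log d/\log(d/k))^{1/4}$ on $k<d$ entities. Without exchangeability, an explicit common jump model is always within $k^{3/2}/d$ on any $k$ entities. For exchangeable Marshall--Olkin distributions with a fixed, bounded and non-trivial cluster size distribution, we find the exact threshold $k=d^\gamma$ at which the distances to both model classes pass from $0$ to $1$. The exponent is read off from a Stieltjes moment problem. Its possible values are $2/3,3/4,4/5,\dots$ and $10/13,13/16,16/19,\dots$. For the first series we also compute the limiting distance at the threshold. Consequences for basket credit derivatives are given.
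\end{abstract}

\noindent\textbf{Keywords}\quad Sibuya copulas, Marshall--Olkin distributions, exogenous shock models, finite de Finetti theorems, moment problems, default modeling.

\smallskip
\noindent\textbf{MSC2020}\quad 60G09, 62H05, 60E05, 60G51, 44A60, 91G40.

\section{Introduction}

A $d$-dimensional survival function is of \emph{Sibuya form} if its ratio to the product of its margins, the dependence function of \citet{Sib}, is a product of functions of the ordered arguments. \citet{HV} obtained such survival functions, and with them the Sibuya copulas, from a default model in which all entities share one jump process. Their model is asymmetric, easy to sample, and conditionally independent. The aim of this article is to determine how much of the Sibuya form this model captures, and whether a more complicated latent factor would capture more.

The exact theory is well developed. \citet{MSS} identified exchangeable copulas of product form with exchangeable exogenous shock models, which generalize the distribution of \citet{MO}. \citet{SS} treated shock models without symmetry. Infinite exchangeable sequences of this kind are generated by a process with independent increments; see \citet{MS} for the Marshall--Olkin case and \citet{Slo} in general. Closely related objects were studied by \citet{Dok} and \citet{GP}, and \citet{Mai} gives a survey. A finite portfolio, however, need not be part of an infinite sequence. For it, the available approximation result is that of \citet{DF}: any $k$ out of $d$ exchangeable variables are within $k(k-1)/(2d)$ of a conditionally i.i.d.\ law. This order is optimal among all exchangeable laws, also in relative entropy; see \citet{GJK}. The bound is informative only for $k$ up to order $d^{1/2}$, it requires equal margins, and the approximating law is not a common jump model.

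We prove three results, all for continuous and positive survival functions. The first is a stability theorem for exchangeable distributions of Sibuya form. If any conditionally i.i.d.\ law is close to such a distribution, then a common jump model is close to its slightly smaller margins. The second, which does not need exchangeability, is that an explicit common jump model matches all bivariate margins and is accurate on all baskets of size $o(d^{2/3})$. The third determines the exact basket size at which approximation breaks down, for exchangeable models with constant intensities and a fixed, bounded cluster size distribution. The critical exponents form two discrete series. Along the first series, the nearest common jump model and the nearest conditionally i.i.d.\ law have the same limiting distance at the threshold.

Section \ref{sec.model} sets up the models and a working example. Section \ref{sec.main} contains the three theorems. Section \ref{sec.app} turns to basket contracts, Section \ref{sec.gen} to sectors and discontinuous margins, and Section \ref{sec.concl} sums up. The longer proofs are collected in the Appendix.

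\section{The common jump model and Sibuya's form}\label{sec.model}

Default times take values in $(0,\infty]$. We write $(v)_i:=v(v-1)\cdots(v-i+1)$ with $(v)_0:=1$, and $\Vert P-Q\Vert:=\sup_A|P(A)-Q(A)|$. Relative entropy is denoted by $D(P\Vert Q)$. Pinsker's inequality reads $2\Vert P-Q\Vert^2\le D(P\Vert Q)$. An \emph{integrated rate} is a continuous, non-decreasing real function on $[0,\infty)$ vanishing at $0$.

\subsection{The common jump model}

Consider a Poisson process on $(0,\infty)\times(0,1]$ with intensity measure $\nu$ such that $t\mapsto\int\I_{\{s\le t\}}x\,\nu(ds,dx)$ is an integrated rate. Let $J_t$ be the sum of $-\log(1-x)$ over its points $(s,x)$ with $s\le t$. Infinite jumps, that is $x=1$, are allowed. Given integrated rates $M_i$ and independent unit exponential triggers $E_i$, independent of $J$, the \emph{common jump model} is
\begin{equation}\label{tau}
\tau_i:=\inf\{t\ge0:M_i(t)+J_t\ge E_i\},\quad i\in\{1,\dots,d\}.
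\end{equation}
At a point $(s,x)$, each survivor defaults independently with probability $x$. With $\#(s)$ denoting the number of $i$ with $t_i\ge s$, the joint survival function at $\bm t=(t_1,\dots,t_d)$ is
\begin{equation}\label{SJ}
\exp\Bigl(-\sum_{i=1}^dM_i(t_i)-\int\sum_{l=0}^{\#(s)-1}x(1-x)^l\,\nu(ds,dx)\Bigr).
\end{equation}
We call the model \emph{homogeneous} if all $M_i$ are equal.

\subsection{The shock representation}

\begin{definition}\label{def}
A distribution is of \emph{Sibuya form} if its survival function can be written as
\[
S(\bm t)=\prod_{i=1}^dg_i(t_{(i)})S_i(t_i),\quad \bm t\in[0,\infty)^d,
\]
where $t_{(1)}\le\dots\le t_{(d)}$, and where the marginal survival functions $S_i$ and the functions $g_i$ are continuous, positive, and equal to $1$ at $0$.
\end{definition}

Since $\#(s)>l$ if and only if $s\le t_{(d-l)}$, the function \eqref{SJ} is of this form. The next proposition is a variant of the characterizations of \citet{MSS} and \citet{SS}. A short proof is included in Appendix \ref{app.shock}.

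\begin{proposition}\label{prop.shock}
A distribution is of Sibuya form if and only if it is the law of $\tau_i=\min_{I\ni i}Z_I$, $i\in\{1,\dots,d\}$, for independent shock times $Z_I$, $\emptyset\ne I\subseteq\{1,\dots,d\}$, with
\[
\IP(Z_{\{i\}}>t)=e^{-M_i(t)},\qquad \IP(Z_I>t)=\exp\Bigl(-K_m(t)\Big/\tbinom{d-1}{m-1}\Bigr)\quad\text{if }|I|=m\ge2,
\]
where $M_1,\dots,M_d$ and $K_2,\dots,K_d$ are integrated rates.
\end{proposition}

Thus $K_m$ is the integrated rate at which a given entity is hit by shocks of size $m$. The distribution is exchangeable if and only if all $M_i$ agree. Its margins are again of Sibuya form.

\begin{example}[Working example]\label{WE}
Let $\pi$ be a probability distribution on $\{1,\dots,m_0\}$ with $\pi_1<1$. For each $d\ge m_0$, put $M_i(t)=\pi_1t$ and $K_m(t)=\pi_mt$. This is an exchangeable Marshall--Olkin distribution with unit exponential margins. The \emph{cluster size distribution} $\pi$ is the law of the size of the shock that kills a given entity.
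\end{example}

\subsection{Two distances}

Let $P$ be exchangeable with $k$-dimensional margin $P_k$. A \emph{factor model} is a law under which the default times are i.i.d.\ given some random element. We set
\begin{align*}
\dJ_k&:=\inf\{\Vert P_k-Q\Vert:Q\text{ is a homogeneous common jump model}\},\\
\dF_k&:=\inf\{\Vert P_k-Q\Vert:Q\text{ is a factor model}\}.
\end{align*}
Both are non-decreasing in $k$, and $\dF_k\le\dJ_k$. A general factor model amounts to replacing $M_i(t)+J_t$ in \eqref{tau} by an arbitrary non-decreasing process. It may have stochastic intensities, self-exciting jumps, or long memory.

\section{Approximation by a common jump process}\label{sec.main}

\subsection{Stability}

Our first theorem reverses the inequality $\dF_k\le\dJ_k$, at a price that depends on how many entities are left out.

\begin{theorem}\label{thm.stab}
Let $P$ be exchangeable and of Sibuya form in dimension $d\ge2$. For $1\le k\le d$,
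\[
\dJ_k\le40\,(L\,\dF_d)^{1/4},\qquad\text{where } L:=\min\Bigl\{k,\frac{\log d}{\log(d/k)}\Bigr\}
\]
and $L:=d$ if $k=d$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.stab}.
\end{proof}

The bound does not depend on the intensities, the shock sizes, or a time horizon. For a fixed fraction $k/d<1$ of the portfolio, $L$ is of order $\log d$. For $k\le d^{a}$ with $a<1$, we have $L\le1/(1-a)$, so the bound is free of the dimension. The theorem may be viewed as a finite and robust counterpart of the representation theorem of \citet{Slo}.

\subsection{A bound without exchangeability}

Let $P$ be as in Proposition \ref{prop.shock}, and put $x_m:=(m-1)/(d-1)$. The \emph{associated model} $\tilde P$ is the model \eqref{tau} with the same $M_i$ and
\begin{equation}\label{assoc}
J_t:=-\sum_{m=2}^dN^{(m)}_t\log(1-x_m),
\end{equation}
where the $N^{(m)}$ are independent Poisson processes with $\IE N^{(m)}_t=K_m(t)/x_m$, and $0\cdot\infty:=0$.

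\begin{theorem}\label{thm.unif}
Let $P$ be of Sibuya form in dimension $d\ge3$. The margins $P_B$ and $\tilde P_B$ on any basket $B$ of $k$ entities satisfy
\[
D(P_B\Vert\tilde P_B)\le\frac{k(k-1)(k-2)}{2(d-2)(d-k+1)}\qquad\text{and}\qquad\Vert P_B-\tilde P_B\Vert\le\frac{k^{3/2}}{d}.
\]
In particular, all bivariate margins of $P$ and $\tilde P$ coincide.
\end{theorem}
\begin{proof}
See Appendix \ref{app.unif}.
\end{proof}

\begin{corollary}\label{cor}
For each large $d$, let an exchangeable $d$-dimensional distribution of Sibuya form be given. Let $\gamma^{\mathrm J}$ be the supremum of all $a\in[0,1]$ with $\dJ_{\lfloor d^a\rfloor}\to0$ as $d\to\infty$, and define $\gamma^{\mathrm F}$ likewise. Then
\[
\gamma^{\mathrm J}=\gamma^{\mathrm F}\ge2/3.
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm.unif} gives $2/3\le\gamma^{\mathrm J}\le\gamma^{\mathrm F}$. If $\dF_{\lfloor d^a\rfloor}\to0$ and $0<a'<a$, apply Theorem \ref{thm.stab} to the margin of dimension $\lfloor d^a\rfloor$ with $k=\lfloor d^{a'}\rfloor$. Then $L$ stays bounded, so $\dJ_k\to0$.
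\end{proof}

We call the common value the \emph{critical exponent}.

\subsection{The critical exponent}

We now compute the critical exponent in the working example. Consider the factorial moments
\[
s_i:=\sum_{m=1}^{m_0}\pi_m\,(m-1)_i,\quad i\ge0.
\]
Let $n$ be the smallest integer for which $s_0,\dots,s_n$ are \emph{not} the ordinary moments of a measure on $[0,\infty)$. Since $s_0=1$, $s_1>0$ and $s_{m_0}=0$, we have $2\le n\le m_0$. Let $\sigma$ be the infimum of the $n$th moment over all measures on $[0,\infty)$ with moments $s_0,\dots,s_{n-1}$. It is attained by Lemma \ref{lem.mom}, so $\sigma\ne s_n$. Define
\[
\gamma:=\frac{n}{n+1}\quad\text{if }s_n<\sigma,\qquad\qquad\gamma:=\frac{3n+1}{3n+4}\quad\text{if }s_n>\sigma.
\]

\begin{theorem}\label{thm.exp}
In the setting of Example \ref{WE}, fix $\pi$, let $d\to\infty$, and let $k=k(d)\le d$.
\begin{enumerate}
\item[(1)] If $k/d^\gamma\to0$, then $\dJ_k\to0$ and $\dF_k\to0$.
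\item[(2)] If $k/d^\gamma\to\infty$, then $\dJ_k\to1$ and $\dF_k\to1$.
\item[(3)] If $s_n<\sigma$ and $k/d^\gamma\to\zeta\in(0,\infty)$, then $\dJ_k$ and $\dF_k$ both converge to
\[
\Vert\Poi(\beta s_n)-\Poi(\beta\sigma)\Vert,\qquad\text{where }\beta:=\frac{\zeta^{n+1}}{(n+1)\,(n+1)!}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app.lem} and \ref{app.exp}.
\end{proof}

The two cases reflect different obstructions. If $s_n<\sigma$, a factor model that reproduces the numbers of joint defaults of up to $n$ entities produces too many joint defaults of $n+1$ entities. If $s_n>\sigma$, the missing joint defaults of $n+1$ entities can be supplied by rare, larger jumps. But these either distort the count for $n$ entities or inflate the count for $n+2$. Balancing the two effects gives the second series of exponents.

\begin{example}[Working example]\leavevmode
\begin{enumerate}
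\item[(1)] Let $\pi_m=1$ for some $m\ge2$. Then \eqref{assoc} is the constant-jump model of \citet{HW}. Here $n=2$, $s_2=(m-1)(m-2)$ and $\sigma=(m-1)^2$, so $\gamma=2/3$. Hence the constant $2/3$ in Corollary \ref{cor} is optimal. For $m=2$ the limit in Part (3) is $1-\exp(-\zeta^3/18)$.
\item[(2)] If $\pi_1=\pi_3=1/2$, then $(s_0,\dots,s_3)=(1,1,1,0)$ and $\gamma=3/4$.
\item[(3)] If $(\pi_1,\pi_2,\pi_5)=(1/4,2/3,1/12)$, then $(s_0,\dots,s_3)=(1,1,1,2)$ and $\gamma=10/13$.
\item[(4)] The possible exponents are exactly $n/(n+1)$ for $n\ge2$ and $(3n+1)/(3n+4)$ for $n\ge3$. Indeed, $\Poi(1)$ charges every integer $v\ge0$ and has all factorial moments equal to $1$. So $(1,\dots,1)$ is interior to the convex hull of the points $((v)_1,\dots,(v)_n)$. There are thus finitely supported $\pi$ with $s_1=\dots=s_{n-1}=1$ and $s_n$ slightly below or above $\sigma=1$. For $n\ge3$, only the unit mass at $1$ has the moments $s_0,\dots,s_{n-1}$, so both cases occur. For $n=2$, every $s_2\ge s_1^2=\sigma$ is a possible second moment, so only the first case occurs.
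\end{enumerate}
\end{example}

\section{An application to the pricing of basket contracts}\label{sec.app}

By Theorem \ref{thm.unif}, the associated model prices every discounted payoff with values in $[0,1]$ on $k$ entities with an error of at most $k^{3/2}/d$. For first-to-default swaps and portfolio tranches, it remains accurate on larger baskets.

\begin{proposition}\label{prop.app}
Let $P$ be of Sibuya form in dimension $d\ge3$, with associated model $\tilde P$.
\begin{enumerate}
\item[(1)] On any $k$ entities, the survival functions satisfy $\tilde S\le S\le\tilde S^{\,1-(k-1)/(2d)}$.
\item[(2)] There is a coupling of $(\tau_1,\dots,\tau_d)\sim P$ with the process \eqref{assoc} such that, for all $t\ge0$,
\[
\IE\biggl[\Bigl(\frac1d\sum_{i=1}^d\I_{\{\tau_i>t\}}-\frac1d\sum_{i=1}^de^{-M_i(t)-J_t}\Bigr)^2\biggr]\le\frac1{4d}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app.app}.
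\end{proof}

Assume linear $M_i$ and $K_m$, a common recovery rate $R$, and continuous premium payments. The fair first-to-default spread is then $1-R$ times the intensity of the first default. By Part (1), the spreads $s^*$ under $P$ and $\tilde s^*$ under $\tilde P$ satisfy
\[
\Bigl(1-\frac{k-1}{2d}\Bigr)\tilde s^*\le s^*\le\tilde s^*.
\]
For five names out of $125$ the relative error is at most $1.6\%$, whatever the shock structure. Part (2) shows that the large-portfolio approximation of $\tilde P$ also applies to $P$, although $P$ need not be conditionally independent. For a $1$-Lipschitz function of the defaulted fraction, such as a tranche loss, the error is at most $1/(2\sqrt d)$.

\section{Generalizations}\label{sec.gen}

\subsection{Several sectors}

Suppose the portfolio is covered by possibly overlapping sectors of sizes $d_j\ge3$. Each sector carries an independent vector of Sibuya form, and an entity defaults at the earliest time assigned to it. Replacing each vector by its associated model gives a model with one jump process per sector, like the sector model of \citet{HV}. Relative entropy is additive over independent components and does not increase under a measurable map. For a basket with $k_j$ entities in sector $j$, it is therefore at most
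\[
\sum_j\frac{k_j(k_j-1)(k_j-2)}{2(d_j-2)(d_j-k_j+1)}.
\]

\subsection{Discontinuous margins}

Theorem \ref{thm.unif} has no analogue without continuity. Suppose that at each time $s\in\{1,2,\dots\}$, independently and with probability $1/2$, one uniformly chosen entity is hit. The survival function $\prod_{s\ge1}(1-\#(s)/(2d))$ has the form in Definition \ref{def}, with step functions.

Let $k/\sqrt d\to\infty$. The $k$ default times of a basket are distinct. The events $\{\tau_i\le2d\}$ have probability at least $1-1/e$ and are negatively correlated. So, with probability tending to one, at least $k/2$ of the default times lie in $\{1,\dots,2d\}$. On the other hand, $l$ i.i.d.\ variables on $2d$ points are distinct with probability at most $\exp(-l(l-1)/(4d))$. Hence $\dF_k\to1$, and the general threshold $d^{1/2}$ of Diaconis and Freedman reappears.

\section{Conclusion}\label{sec.concl}

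For exchangeable distributions of Sibuya form with continuous, positive margins, no latent factor has a larger critical exponent than a common jump process with independent increments. This exponent is at least $2/3$, and the same range of baskets is covered without exchangeability. For constant intensities and a fixed, bounded cluster size distribution, the exponent is determined by the first failure of a Stieltjes moment condition. We do not know whether the power $1/4$ and the factor $L$ in Theorem \ref{thm.stab} are optimal. The limiting distance at the threshold in the case $s_n>\sigma$ is also left open.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop.shock}}\label{app.shock}

A shock model with $\IP(Z_I>t)=e^{-\Lambda_I(t)}$ has
\begin{equation}\label{logS}
-\log S(\bm t)=\sum_I\Lambda_I\bigl(\max_{i\in I}t_i\bigr).
\end{equation}
For any function $f$ we have $\sum_{|I|=m}f(\max_{i\in I}t_i)=\sum_{l\ge m}\binom{l-1}{m-1}f(t_{(l)})$. This shows that the stated shock models are of Sibuya form.

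Conversely, solve the triangular system $-\log g_l=\sum_{m\le l}\binom{l-1}{m-1}f_m$ for continuous functions $f_1,\dots,f_d$. Then \eqref{logS} holds with $\Lambda_{\{i\}}=f_1-\log S_i$ and $\Lambda_I=f_{|I|}$ for $|I|\ge2$. It remains to show that each $\Lambda_I$ is non-decreasing.

Put $\Psi_B:=\sum_{I\cap B\ne\emptyset}\Lambda_I$, and let $s<t$. Given that all entities survive $s$, those in $B$ survive $t$ with probability $\exp(\Psi_B(s)-\Psi_B(t))$. Hence $\Psi_B$ is non-decreasing. By inclusion and exclusion, the conditional probability that exactly the entities in $I\neq\emptyset$ default by time $t$ is
\[
0\le\sum_{A\subseteq I}(-1)^{|I\setminus A|}e^{\Psi_{A^c}(s)-\Psi_{A^c}(t)}=\Lambda_I(t)-\Lambda_I(s)+O\Bigl(\sum_B(\Psi_B(t)-\Psi_B(s))^2\Bigr).
\]
Sum this over a partition of a bounded interval. The error terms vanish as the mesh tends to zero, since the $\Psi_B$ are continuous and monotone.\qed

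\subsection{Transition rates}

All model classes and distances are invariant under the time change $t\mapsto t+\sum_iM_i(t)+\sum_mK_m(t)$. We may therefore assume that $M_i$ and $K_m$ are Lipschitz, with derivatives $\dot M_i$ and $\dot K_m$.

In both models, the set of survivors in a basket is a Markov chain. Suppose there are $j$ survivors. In the shock model, a given set $A$ of $r\ge1$ of them defaults at rate
\begin{equation}\label{rate.a}
\dot M_i(t)\I_{\{A=\{i\}\}}+\sum_{m\ge2}\dot K_m(t)\binom{d-j}{m-r}\Big/\binom{d-1}{m-1}.
\end{equation}
In a common jump model with $x\,\nu(dt,dx)=\rho_t(dx)\,dt$, the rate is
\begin{equation}\label{rate.b}
\dot M_i(t)\I_{\{A=\{i\}\}}+\int x^{r-1}(1-x)^{j-r}\rho_t(dx).
\end{equation}
For homogeneous models we absorb $\dot M_i(t)$ into $\rho_t$ as an atom at $0$, with $0^0:=1$. The total rate at which $r$ out of $j$ survivors default is then $b_{j,r}(\rho_t)$, where
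\[
b_{j,r}(\rho):=\binom jr\int_{[0,1]}x^{r-1}(1-x)^{j-r}\rho(dx).
\]
Note that $\sum_rr\,b_{j,r}(\rho)=j\rho([0,1])$. Every measurable family $(\rho_t)$ with bounded total mass defines a homogeneous common jump model. For an exchangeable shock model, $a_{j,r}(t)$ denotes $\binom jr$ times \eqref{rate.a}.

Let $\ell(a,b):=a\log(a/b)-a+b$ and $h(a,b):=(\sqrt a-\sqrt b)^2/2$. Both functions are non-negative, convex and positively homogeneous, hence subadditive. Moreover, $\ell(a,b)\le(a-b)^2/b$. The next lemma is standard. It and Step 1 below are elementary cases of the theory of Hellinger processes; see \citet[Chapters IV and V]{JS}.

\begin{lemma}\label{lem.chain}
Let $P$ and $Q$ be the laws of two Markov chains of survivor sets $(B_t)$ with the same initial state. Suppose that a set $A$ is removed from the state $B$ at bounded rates $a_t(B,A)$ and $b_t(B,A)$, respectively.
\begin{enumerate}
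\item[(1)] If $a\le Cb$ for some constant $C$, then $D(P\Vert Q)=\IE_P\int_0^\infty\sum_A\ell(a_t(B_t,A),b_t(B_t,A))\,dt$.
\item[(2)] If $\sum_Ah(a_t(B,A),b_t(B,A))\le e(t)$ for all $B$ and $t$, then $\Vert P-Q\Vert^2\le2\int_0^\infty e(t)\,dt$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[0,T]$, the $P$-density of a path is the product of the rates of its jumps times $\exp(-\int_0^T\sum_Aa_t(B_t,A)\,dt)$. Taking the expected logarithm of the density ratio gives (1) on $[0,T]$. The geometric mean of the two densities is the density for the rates $\sqrt{ab}$ times $\exp(-\int_0^T\sum_Ah\,dt)$. Its integral $\alpha$ is thus at least $\exp(-\int_0^Te(t)\,dt)$, and the squared total variation distance is at most $1-\alpha^2$. Now let $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.stab}}\label{app.stab}

Let $\eps>\dF_d$, and choose a factor model $Q$ with $\Vert P-Q\Vert\le\eps$. Put $z:=(L\eps)^{1/3}$ and $\eta:=z/L$. It suffices to show that $\dJ_k\le40z^{3/4}$, so we may assume $z<1/3$. Let $Y_t$ be the number of survivors among all $d$ entities, and $Y'_t$ the number among the first $k$.

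For $\bm a\in[0,\infty)^j$, define
\[
G_j(\bm a):=\inf_\rho\sum_{r=1}^jh(a_r,b_{j,r}(\rho)),\qquad e_j(t):=G_j(a_{j,1}(t),\dots,a_{j,j}(t)),
\]
where $\rho$ ranges over the finite measures on $[0,1]$, and put $G_0:=0$, $e_0:=0$. The function $G_j$ is positively homogeneous. It is also continuous, being half the squared distance of $(\sqrt{a_r})_r$ from a fixed set.

In \eqref{rate.a} and \eqref{rate.b}, the rate of a set $A$ among $j$ survivors is the sum of the rates of $A$ and $A\cup\{i\}$ when one more survivor $i$ is present. By subadditivity of $h$,
\begin{equation}\label{mono}
\sum_{r=1}^jh(a_{j,r}(t),b_{j,r}(\rho))\quad\text{is non-decreasing in }j.
\end{equation}
Hence $e_j(t)$ is non-decreasing in $j$ as well.

\medskip\noindent\emph{Step 1: the local errors are small along the path.} We claim that
\begin{equation}\label{step1}
\IE_P\Bigl[1\wedge\int_0^\infty e_{Y_t}(t)\,dt\Bigr]\le4\eps.
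\end{equation}
Observe $Y$ on the grid $t_l=l2^{-N}$, $0\le l\le N2^N$. Condition on the observations up to $t_l$, with $Y_{t_l}=j$. Under $P$, the number of defaults in the next period has a law $p_{l,j}$ with
\[
p_{l,j}(r)=\int_{t_l}^{t_{l+1}}a_{j,r}(t)\,dt+O(4^{-N}),\quad r\ge1.
\]
Under $Q$, its conditional law $q$ is a mixture of binomial laws with $j$ trials. So there is a $\rho$ with $q(r)=b_{j,r}(\rho)$ for all $r\ge1$. Writing $G_{l,j}:=G_j(p_{l,j}(1),\dots,p_{l,j}(j))$, we get
\[
\sum_{r\ge0}\sqrt{p_{l,j}(r)q(r)}=1-\sum_{r\ge0}h(p_{l,j}(r),q(r))\le\exp(-G_{l,j}).
\]
Let $V_N:=\sum_{l<N2^N}G_{l,Y_{t_l}}$. Let $Z$ be the square root of the ratio of the $Q$-probability to the $P$-probability of the observed sequence. Successive conditioning gives $\IE_P[Ze^{V_N}]\le1$. We also have $\IE_PZ\ge1-\eps$ and $\IE_PZ^2\le1$. It follows that $\IE_P[ZV_N]\le\eps$ and $\IE_P[(1-Z)^2]\le2\eps$. Since $1\le2Z+(1-Z)^2$,
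\[
\IE_P[1\wedge V_N]\le2\IE_P[ZV_N]+\IE_P[(1-Z)^2]\le4\eps.
\]
Now $V_N$ is the integral of the step function with value $2^NG_{l,Y_{t_l}}$ on $[t_l,t_{l+1})$. By Lebesgue's differentiation theorem and the homogeneity and continuity of $G_j$, this function converges to $e_{Y_t}(t)$ for almost every $t$. Two applications of Fatou's lemma yield \eqref{step1}.

\medskip\noindent\emph{Step 2: a deterministic envelope.} A process with independent increments cannot adapt to the current number of survivors. We therefore construct a non-increasing, integer-valued function $j^*$ with
\begin{align}
P(Y_t\ge j^*(t))&\ge\eta/2\quad\text{for all }t,\label{env1}\\
P(Y'_t>j^*(t)\text{ for some }t)&\le10z+9z\log(2/z).\label{env2}
\end{align}

Let $g:=(d/k)^{1/3}\ge1$. Given $Y_t=y$, the variable $Y'_t$ is hypergeometric, and its $s$th factorial moment is at most $g^{-3s}(y)_s$. Let $v\ge1$ be an integer, $y\le gv$, and $s=\lceil v/2\rceil$. Markov's inequality and $2g-1\le g^2$ give
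\begin{equation}\label{hyp}
P(Y'_t\ge v\mid Y_t=y)\le g^{-3s}\prod_{i=0}^{s-1}\frac{gv-i}{v-i}\le g^{-3s}(2g-1)^s\le g^{-v/2}.
\end{equation}
Define levels by $v_0:=0$ and
\[
v_{i+1}:=\begin{cases}v_i+1&\text{if }g^{-v_i/2}>\eta/2,\\ \lfloor gv_i\rfloor+1&\text{otherwise.}\end{cases}
\]
Let $i_0$ be the largest index with $v_{i_0}\le k$. Let $i(t)\le i_0$ be the largest index $i$ with $P(Y'_t\ge v_i)\ge\eta$, and set $j^*(t):=v_{i(t)+1}-1$.

If $v_{i(t)+1}$ comes from the first rule, then $j^*(t)=v_{i(t)}$, and \eqref{env1} follows from $Y_t\ge Y'_t$. Otherwise \eqref{hyp} gives $P(Y'_t\ge v_{i(t)},\,Y_t<j^*(t))\le\eta/2$, and \eqref{env1} follows again. In particular, $j^*\le d$.

For fixed $i<i_0$, the events $\{Y'_t\ge v_{i+1}\}$ with $i(t)=i$ are nested, because $Y'$ is non-increasing. Each has probability less than $\eta$, so their union has probability at most $\eta$. For $i=i_0$ they are empty. Thus the probability in \eqref{env2} is at most $i_0\eta$.

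If $L=k$, then $i_0\le L$. Otherwise $1/\log g=3L/\log d$ and $\log(2/\eta)\le\log(2/z)+\log d$. Counting the levels governed by the two rules separately, we find
\[
i_0\le\frac{2\log(2/\eta)}{\log g}+1+\frac{\log k}{\log g}\le10L+9L\log(2/z).
\]
In both cases \eqref{env2} follows.

\medskip\noindent\emph{Step 3: the local errors are small along the envelope.} For $T<\infty$ let
\[
\Sigma_T:=\int_0^Te_{j^*(t)}(t)\,dt,\qquad W:=\int_0^Te_{j^*(t)}(t)\I_{\{Y_t\ge j^*(t)\}}\,dt.
\]
Then $0\le W\le\Sigma_T$, and $\IE_PW\ge\eta\Sigma_T/2$ by \eqref{env1}. Concavity of $1\wedge x$ on $[0,\Sigma_T]$ gives $\IE_P[1\wedge W]\ge(\eta/2)(1\wedge\Sigma_T)$. By monotonicity of $e_j(t)$ in $j$, we have $W\le\int_0^\infty e_{Y_t}(t)\,dt$. Hence \eqref{step1} yields $1\wedge\Sigma_T\le8\eps/\eta=8z^2<1$. Therefore
\[
\int_0^\infty e_{j^*(t)}(t)\,dt\le8z^2.
\]

\medskip\noindent\emph{Step 4: the jump process.} Fix a sequence that is weakly dense in the finite measures on $[0,1]$. If $j:=j^*(t)\ge1$, let $\rho_t$ be its first member with
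\[
\sum_{r=1}^jh(a_{j,r}(t),b_{j,r}(\rho_t))<e_j(t)+z^2e^{-t}.
\]
If $j^*(t)=0$, let $\rho_t:=0$. This family is measurable. Its total mass is bounded, since the $a_{j,r}(t)$ and $e_j(t)$ are bounded and $j\rho_t([0,1])=\sum_rr\,b_{j,r}(\rho_t)$. Let $Q^*$ be the resulting homogeneous common jump model on $k$ entities.

Let $P'$ be the chain that uses the rates of $Q^*$ when there are at most $j^*(t)$ survivors, and the rates of $P_k$ otherwise. By \eqref{mono}, Step 3 and Lemma \ref{lem.chain}(2), we have $\Vert P_k-P'\Vert\le\sqrt{18}\,z$. The laws $P'$ and $Q^*$ agree on the paths that never exceed $j^*$. So $\Vert P'-Q^*\Vert$ is at most the $P'$-probability of exceeding $j^*$, which is at most the bound in \eqref{env2} plus $\sqrt{18}\,z$. Altogether,
\[
\Vert P_k-Q^*\Vert\le19z+9z\log(2/z)\le40z^{3/4},
\]
where we used $z^{1/4}\log(1/z)\le4/e$.\qed

\subsection{Proof of Theorem \ref{thm.unif}}\label{app.unif}

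We use the inequality of \citet{Sta}; see also \citet[Theorem 5.1]{GJK}. For $l\le N$ draws from an urn with $N\ge2$ balls of two colors, the relative entropy of the hypergeometric law with respect to the binomial law is at most $l(l-1)/(2(N-1)(N-l+1))$.

The associated model has the rates \eqref{rate.b}, where $\rho_t$ has mass $\dot K_m(t)$ at $x_m$. Put
\[
\alpha_{m,r}:=\binom{d-j}{m-r}\Big/\binom{d-1}{m-1},\qquad\tilde\alpha_{m,r}:=x_m^{r-1}(1-x_m)^{j-r}.
\]
If $\tilde\alpha_{m,r}=0$, then $m=d$ and $r<j$, so $\alpha_{m,r}=0$. Hence Lemma \ref{lem.chain}(1) applies. By subadditivity of $\ell$, its integrand in a state with $j$ survivors is at most
\[
\sum_m\dot K_m(t)\sum_{r=1}^j\binom jr\ell(\alpha_{m,r},\tilde\alpha_{m,r})\le j\sum_m\dot K_m(t)\sum_{r=1}^j\binom{j-1}{r-1}\ell(\alpha_{m,r},\tilde\alpha_{m,r}).
\]
The last inner sum is the relative entropy in Stam's inequality for $j-1$ draws from $d-1$ balls, of which $m-1$ are marked. For $j\le k$ it is at most
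\[
c_k:=\frac{(k-1)(k-2)}{2(d-2)(d-k+1)}.
\]
With $K:=\sum_mK_m$, the expected number of survivors at time $t$ is at most $ke^{-K(t)}$. Thus
\[
D(P_B\Vert\tilde P_B)\le kc_k\int_0^\infty e^{-K}\,dK\le kc_k.
\]
For the second bound we may assume $k\ge3$ and $k^{3/2}<d$. Then $d-k+1\ge(1-1/\sqrt3)d\ge d/4$ and $(k-2)/(d-2)\le k/d$. So $kc_k\le2k^3/d^2$, and Pinsker's inequality applies.\qed

\subsection{Two lemmas for Theorem \ref{thm.exp}}\label{app.lem}

Let $\cL$ be the linear functional on polynomials in $y$ with $\cL(y^i)=s_i$. A polynomial is called \emph{non-negative} if it is so on $[0,\infty)$. The first lemma collects classical duality arguments for the truncated moment problem.

\begin{lemma}\label{lem.mom}\leavevmode
\begin{enumerate}
\item[(1)] Some finitely supported measure $\mu$ on $[0,\infty)$ has the moments $s_0,\dots,s_{n-1},\sigma$.
\item[(2)] For each $\sigma'<\sigma$ there is a non-negative monic polynomial $p$ of degree $n$ with $\cL(p)<s_n-\sigma'$.
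\item[(3)] If $s_n>\sigma$, there is a non-negative monic polynomial $p$ of degree $n-1$ with $\cL(p)=0$ and $\cL(yp)=s_n-\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cC_l$ be the convex cone generated by the vectors $(1,y,\dots,y^l)$, $y\ge0$. By Richter's theorem \citep[Theorem 1.24]{Sch}, finitely many finite moments of a measure are matched by a finitely supported measure. So $\cC_l$ is the set of all moment vectors up to order $l$, and $\sigma<\infty$.

Suppose the moments up to order $n$ of a sequence of measures converge. By tightness and uniform integrability, a subsequence has a weak limit whose moments below order $n$ are the limiting ones. Its $n$th moment is at most the limiting one. This proves (1). It also shows that $(s_0,\dots,s_{n-1},\sigma')$ lies outside the closure of $\cC_n$. Separation gives a non-negative polynomial $p=\sum_{i\le n}c_iy^i$ with
\[
\sum_{i<n}c_is_i+c_n\sigma'<0\le\int p\,d\mu=\sum_{i<n}c_is_i+c_n\sigma.
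\]
Thus $c_n>0$, and dividing by $c_n$ gives (2).

For (3), suppose that $(s_0,\dots,s_{n-1})$ is interior to $\cC_{n-1}$. Then $(s_i-s_n\xi^{i-n})_{i<n}\in\cC_{n-1}$ for large $\xi$. Adding mass $s_n\xi^{-n}$ at $\xi$ gives a finitely supported measure with moments $s_0,\dots,s_{n-1}$ and $n$th moment at least $s_n$. A mixture with $\mu$ then has the moments $s_0,\dots,s_n$, which contradicts the choice of $n$. So the vector is a boundary point. A supporting hyperplane gives a non-zero, non-negative polynomial of degree less than $n$ that is annihilated by $\cL$. It vanishes on the support of $\mu$. Multiply it by a power of $y$ and a positive constant to obtain a monic $p$ of degree $n-1$. Then $\cL(p)=\int p\,d\mu=0$ and $\cL(yp)=\int yp\,d\mu+s_n-\sigma=s_n-\sigma$.
\end{proof}

Let $R_1,R_2,\dots$ be the multiplicities of the distinct values among $\tau_1,\dots,\tau_k$, in increasing order of these values. Put $j_l:=k-R_1-\dots-R_l$ and
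\[
w_{j,r}:=\binom jrd^{1-r}.
\]

\begin{lemma}\label{lem.tie}
Let $p=\sum_ic_iy^i$ be non-negative of degree less than $j$. Under every factor model,
\[
\IE\bigl[c_{R_{l+1}-1}/w_{j,R_{l+1}}\bigm|R_1,\dots,R_l\bigr]\ge0\quad\text{on }\{j_l=j\}.
\]
\end{lemma}
\begin{proof}
Condition also on the factor and on the members and values of the first $l$ groups. The other $j$ default times are then i.i.d., with law $F$ say. The conditional probability of $R_{l+1}=r$ is
\[
\binom jr\int F(\{t\})^{r-1}F((t,\infty])^{j-r}\,F(dt).
\]
So it suffices that $\sum_{r=1}^jc_{r-1}d^{r-1}a^{r-1}b^{j-r}\ge0$ for all $a,b\ge0$. For $b>0$ this sum equals $b^{j-1}p(da/b)$. For $b=0$ the claim follows by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{thm.exp}}\label{app.exp}

Put $u:=k/d$. Let $\kappa:=n$ if $s_n<\sigma$, and $\kappa:=n+1/3$ otherwise. Then $\gamma=\kappa/(\kappa+1)$ and $ku^\kappa=(k/d^\gamma)^{\kappa+1}$. In Part (2) we may decrease $k$ to $\min\{k,\lfloor d^{(1+\gamma)/2}\rfloor\}$. So we assume throughout that $u\to0$ and that $d$ is large. Constants $C$ and $O$-terms are uniform in $d$, $k$ and $j\le k$. Note that $w_{j,r}\le ju^{r-1}$.

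Inclusion and exclusion in \eqref{rate.a} gives
\begin{equation}\label{expand}
a_{j,r}=w_{j,r}\sum_{l=0}^{j-r}(-1)^l\binom{j-r}ld^{-l}\,\hat s_{r-1+l},\qquad\hat s_i:=\frac{s_id^i}{(d-1)_i}=s_i+O(1/d).
\end{equation}
Here $\hat s_i=0$ for $i\ge m_0$. Hence $a_{j,r}=0$ for $r>m_0$, and
\begin{equation}\label{approx}
a_{j,r}=w_{j,r}(s_{r-1}+O(u)),\qquad a_j:=\sum_ra_{j,r}=j(1+O(u)).
\end{equation}
Under $P_k$, given the past and $j_l=j$, we have $R_{l+1}=r$ with probability $a_{j,r}/a_j$.

\subsubsection*{Part (1)}

Take $\mu$ from Lemma \ref{lem.mom} and put $\xi:=u^{-2/3}$. If $s_n<\sigma$, let $\mu':=\mu$. Otherwise let $\mu'$ be $\mu$ plus an atom of mass $(s_n-\sigma)\xi^{-n}$ at $\xi$. Let $\rho$ be the image of $\mu'$ under $y\mapsto y/d$, and let $Q^*$ be the common jump model with $\rho_t=\rho$.

Its rates $b_{j,r}:=b_{j,r}(\rho)$ are given by \eqref{expand} with the moments $s'_i$ of $\mu'$ in place of $\hat s_i$. Therefore
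\begin{equation}\label{diff}
|a_{j,r}-b_{j,r}|\le w_{j,r}\sum_{l=0}^{j-r}\frac{u^l}{l!}\,|\hat s_{r-1+l}-s'_{r-1+l}|.
\end{equation}
Since $\mu$ has an atom in $(0,\infty)$, we have $b_{j,r}\ge w_{j,r}/C$ for $r\le m_0+1$. Thus $a_{j,r}\le Cb_{j,r}$ for all $r$. Write $\ell_r:=\ell(a_{j,r},b_{j,r})$. The union bound for binomial tails gives
\begin{equation}\label{tail}
\sum_{r\ge q}\ell_r\le C\sum_{r\ge q}b_{j,r}\le Cw_{j,q}\,s'_{q-1}.
\end{equation}

Suppose $s_n<\sigma$. Then $|\hat s_i-s'_i|$ is at most $C/d$ for $i<n$ and at most $C^i$ for $i\ge n$. By \eqref{diff} and $\ell(a,b)\le(a-b)^2/b$,
\begin{equation}\label{low}
\ell_r\le Cju^{r-1}(d^{-1}+u^{n+1-r})^2\le Cj(d^{-2}+u^{n+1}),\quad r\le n.
\end{equation}
By \eqref{tail}, the other terms sum to at most $Cju^n$.

Suppose $s_n>\sigma$. Then $|\hat s_n-s'_n|\le C/d$, and $|\hat s_i-s'_i|\le C/d+C^{i+1}\xi^{i-n}$ for $i\ne n$. Since $u\xi\le1$, the bounds \eqref{diff} and \eqref{tail} give
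\begin{align*}
\ell_r&\le Cju^{r-1}(d^{-1}+\xi^{r-1-n})^2\le Cj(d^{-2}+u^{n+1/3}),\quad r\le n,\\
\ell_{n+1}&\le Cju^n(d^{-1}+u\xi)^2\le Cj(d^{-2}+u^{n+2/3}),\\
\textstyle\sum_{r\ge n+2}\ell_r&\le Cju^{n+1}\xi=Cju^{n+1/3}.
\end{align*}

In both cases $\sum_r\ell_r\le Cj(d^{-2}+u^\kappa)$. The expected number of survivors at time $t$ is $ke^{-t}$. Lemma \ref{lem.chain}(1) now yields
\[
D(P_k\Vert Q^*)\le C(kd^{-2}+ku^\kappa)\to0.
\]

\subsubsection*{Part (2)}

Let $p=\sum_ic_iy^i$ be non-negative, of degree at most $n+1$, with coefficients bounded as $d\to\infty$. For $\theta>0$, put $\phi_j(r):=\theta jc_{r-1}/w_{j,r}$ if $j\ge k/2$, and $\phi_j:=0$ otherwise. For $j\ge k/2$ and $r\le n+2$ we have $w_{j,r}\ge ju^{r-1}/C$. If $R$ has the law $(a_{j,r}/a_j)_r$ and $j\ge k/2$, then \eqref{approx} gives
\[
|\phi_j|\le C\theta\max_i|c_i|u^{-i},\qquad\IE\phi_j(R)=\theta(\cL(p)+O(u)),\qquad\IE[\phi_j(R)^2]\le C\theta^2\sum_ic_i^2u^{-i}.
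\]

If $s_n<\sigma$, take $p$ from Lemma \ref{lem.mom}(2) with $\sigma'=s_n$, so that $\cL(p)<0$, and let $\theta=\theta_0u^n$. If $s_n>\sigma$, let $p$ be the polynomial of Lemma \ref{lem.mom}(3) multiplied by $(1-y/\xi)^2$, and let $\theta=\theta_0u^{n-1/3}$. In this case
\[
\cL(p)=-2(s_n-\sigma)u^{2/3}+O(u^{4/3}),\qquad c_n=O(u^{2/3}),\qquad c_{n+1}=u^{4/3}.
\]
In both cases, with $C$ independent of $\theta_0$,
\[
|\phi_j|\le C\theta_0,\qquad\IE\phi_j(R)\le-\theta_0u^\kappa/C,\qquad\IE[\phi_j(R)^2]\le C\theta_0^2u^\kappa.
\]
For $|x|\le1/2$ we have $(1-x)^{-1}\le1+x+2x^2$. So we can fix $\theta_0>0$ and $\theta_1>0$ such that $|\phi_j|\le1/2$ and $\IE[(1-\phi_j(R))^{-1}]\le1-\theta_1u^\kappa$ for all $j\ge k/2$.

Let $l_0:=\lfloor k/(2m_0)\rfloor$ and
\[
Z:=\prod_{l<l_0}\bigl(1-\phi_{j_l}(R_{l+1})\bigr).
\]
By Lemma \ref{lem.tie}, $\IE_QZ\le1$ for every factor model $Q$. Under $P_k$ we have $j_l\ge k/2$ for all $l\le l_0$. Hence $\eps:=\IE_{P_k}[Z^{-1}]\le\exp(-\theta_1l_0u^\kappa)\to0$. By Markov's inequality, the event $\{Z\ge\eps^{-1/2}\}$ has probability at most $\sqrt\eps$ under $Q$ and at least $1-\sqrt\eps$ under $P_k$. Thus $\dF_k\ge1-2\sqrt\eps\to1$.

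\subsubsection*{Part (3)}

\emph{Poisson limits.} Put $\omega_j:=w_{j,n+1}/j\le u^n$. Then
\[
\sum_{j\le k}\omega_j=\binom k{n+1}\frac1{(n+1)d^n}\to\beta.
\]
Let $Q^*$ be the model from Part (1). Its rates satisfy $b_{j,r}=w_{j,r}(s'_{r-1}+O(u))$ for $r\le n+1$. We have $\sum_rra_{j,r}=\sum_rrb_{j,r}=j$, while $a_{j,1}$ and $b_{j,1}$ equal $j(1+O(u))$. So under both $P_k$ and $Q^*$, the chain $(j_l)$ skips $O(ku)$ states on average. As $ku^{n+1}\to0$, it follows that $\sum_l\omega_{j_l}\to\beta$ in probability under both laws.

Let $N$ be the number of $l$ with $R_l=n+1$. The conditional probability $q_l$ of $R_{l+1}=n+1$ is $\omega_{j_l}(s_n+O(u))$ under $P_k$, and $\omega_{j_l}(\sigma+O(u))$ under $Q^*$. For $z\in[0,1]$ we have $\IE[z^N\prod_l(1-(1-z)q_l)^{-1}]=1$. By bounded convergence, $N$ tends in law to $\Poi(\beta s_n)$ under $P_k$ and to $\Poi(\beta\sigma)$ under $Q^*$.

\medskip\noindent\emph{Upper bound for $\dJ_k$.} Let $z:=s_n/\sigma<1$. Let $P'$ be the chain obtained from $Q^*$ by multiplying the rates with $r=n+1$ by $z$. These new rates and $a_{j,n+1}$ are both $w_{j,n+1}(s_n+O(u))$, and both vanish if $s_n=0$. Together with \eqref{low} and with \eqref{tail} for $q=n+2$, this gives $D(P_k\Vert P')\le Ck(d^{-2}+u^{n+1})\to0$. Moreover,
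\[
\frac{dP'}{dQ^*}=z^Ne^{(1-z)W},\qquad W:=\sum_lb_{j_l,n+1}H_l,
\]
where $H_l$ is the holding time in state $j_l$. Under $Q^*$, given $(j_l)$, the summands of $W$ are independent exponential variables with means $q_l=O(u^n)$. Hence $W\to\beta\sigma$ in probability. With $N_\infty\sim\Poi(\beta\sigma)$, we conclude that
\[
\Vert P'-Q^*\Vert\to\IE\bigl[(1-z^{N_\infty}e^{(1-z)\beta\sigma})^+\bigr]=\Vert\Poi(\beta s_n)-\Poi(\beta\sigma)\Vert.
\]

\medskip\noindent\emph{Lower bound for $\dF_k$.} Fix $\sigma'\in(s_n,\sigma)$, and take $p=\sum_ic_iy^i$ from Lemma \ref{lem.mom}(2). Then $\sigma'':=-\sum_{i<n}c_is_i>\sigma'$. Put
\[
\chi_j(r):=-c_{r-1}w_{j,n+1}/w_{j,r}\quad\text{for }r\le n<j,
\]
and $\chi_j(r):=0$ otherwise. Then $|\chi_j|\le C_1u$ for some constant $C_1$. Write $X_{l+1}:=\chi_{j_l}(R_{l+1})$ and $A_l:=X_1+\dots+X_l$. Let $N_l$ count the values $n+1$ among $R_1,\dots,R_l$. By Lemma \ref{lem.tie}, $N_l-A_l$ is a submartingale under every factor model $Q$.

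Let $T$ be the first $l$ with $A_l\ge\beta\sigma'$, or $\sum_{i\le l}X_i^2>\sqrt u$, or $j_l=0$. For an integer $v_0\ge0$, consider the event
\[
\mathcal E:=\{A_T\ge\beta\sigma',\ N_T\le v_0\}.
\]
Under $P_k$, by \eqref{approx}, $X_{l+1}$ has conditional mean $\omega_{j_l}(\sigma''+O(u))$. Its conditional absolute mean is $O(\omega_{j_l})$, so its conditional second moment is $O(u\omega_{j_l})$. Hence $\IE\sum_lX_l^2=O(u)$, and $\sum_lX_l\to\beta\sigma''>\beta\sigma'$ in probability. Consequently,
\[
\liminf P_k(\mathcal E)\ge\IP(\Poi(\beta s_n)\le v_0).
\]

Now put $\lambda:=\beta\sigma'+C_1u$, so that $A_l\le\lambda$ for $l\le T$. For $\alpha\le\lambda$, let
\[
f(v,\alpha):=\IP(v+\Poi(\lambda-\alpha)\le v_0).
\]
Then $\partial_\alpha f(v,\alpha)=f(v,\alpha)-f(v+1,\alpha)\ge0$ and $|\partial^2_\alpha f|\le1$. In each step, at most one of $N_l$ and $A_l$ changes. So for $l<T$,
\[
f(N_{l+1},A_{l+1})-f(N_l,A_l)\le-\partial_\alpha f(N_l,A_l)\,(N_{l+1}-N_l-X_{l+1})+X_{l+1}^2/2.
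\]
By the submartingale property, $\IE_Qf(N_T,A_T)\le f(0,0)+(\sqrt u+C_1^2u^2)/2$. On $\mathcal E$ we have $f(N_T,A_T)\ge e^{-C_1u}$. Hence, uniformly over all factor models,
\[
Q(\mathcal E)\le\IP(\Poi(\beta\sigma')\le v_0)+o(1).
\]
Poisson laws have a monotone likelihood ratio, so their total variation distance is attained on a set $\{0,\dots,v_0\}$. With this choice, $\liminf\dF_k\ge\Vert\Poi(\beta s_n)-\Poi(\beta\sigma')\Vert$. Let $\sigma'\uparrow\sigma$ and recall that $\dF_k\le\dJ_k$.\qed

\subsection{Proof of Proposition \ref{prop.app}}\label{app.app}

For Part (1), set $t_i=0$ outside the basket, so that $\#(s)\le k$ for $s>0$. By \eqref{logS},
\[
-\log S(\bm t)=\sum_iM_i(t_i)+\sum_m\int\psi_m(\#(s))\,dK_m(s),
\]
where
\[
\psi_m(j):=\frac{\binom dm-\binom{d-j}m}{\binom{d-1}{m-1}}=\sum_{l<j}\frac{(d-m)_l}{(d-1)_l}=\frac dm\Bigl(1-\frac{(d-m)_j}{(d)_j}\Bigr).
\]
By \eqref{SJ}, the same formula holds for $\tilde S$ with $\tilde\psi_m(j):=\sum_{l<j}(1-x_m)^l$. The middle expression shows that $\psi_m\le\tilde\psi_m$. The last one, together with $1-m/d=(1-x_m)(1-1/d)$ and Chebyshev's sum inequality, gives
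\[
\psi_m(j)\ge\sum_{l<j}(1-m/d)^l\ge\sum_{l<j}(1-x_m)^l(1-l/d)\ge\Bigl(1-\frac{j-1}{2d}\Bigr)\tilde\psi_m(j).
\]

For Part (2), retain each jump of $N^{(m)}$ independently with probability $x_md/m\le1$, and let it hit a uniformly chosen set of $m$ entities. Add independent shocks $Z_{\{i\}}$. By Proposition \ref{prop.shock}, the resulting default times have the law $P$. Each jump of $N^{(m)}$ hits a given entity with probability $x_m$. Given the processes $N^{(m)}$, entity $i$ therefore survives $t$ with probability $p_i:=e^{-M_i(t)-J_t}$. For $i\ne i'$, the equality of the bivariate margins in Theorem \ref{thm.unif} gives $\IP(\tau_i>t,\tau_{i'}>t)=\IE[p_ip_{i'}]$. Thus the centered variables $\I_{\{\tau_i>t\}}-p_i$ are uncorrelated. Each has variance $\IE[p_i(1-p_i)]\le1/4$, and the claim follows.\qed

\end{document}
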